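\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}

\title{Universality of polynomial optimal control problems with concentration effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Occupation measures and semi-definite relaxations apply to polynomial optimal control problems with unbounded controls, whose minimizing sequences may oscillate and concentrate. We ask which trajectories can come out of such a problem. If auxiliary states are allowed, bounded variation is the only restriction. For each $m$ we construct one coercive polynomial problem with a linear output in $\R^m$ such that, by changing only the boundary conditions, every nonempty $L^1$-closed subset of the unit ball of $BV$ becomes exactly the set of limit outputs of minimizing sequences. There is no relaxation gap, and the optimal occupation measures yield exactly the mixtures of these outputs. In particular, optimal trajectories need not be smooth on any interval, in contrast with Sussmann's theorem for bounded scalar inputs. The problem can be taken quadratic in the control and free of state constraints. Alternatively, its Lagrangian and dynamics can be taken independent of the state, under a semialgebraic state constraint with empty interior.
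\end{abstract}

\section{Introduction}

This paper is about the trajectories that solve polynomial optimal control problems with unbounded controls. A small example shows how polynomial data select such a trajectory:
\begin{equation}\label{eq:toy}
\begin{array}{ll}
\inf & \displaystyle\int_0^1 \bigl(1+g(t,y)^2\bigr)u^2\,dt\\[2mm]
\text{s.t.} & \dot y=u^2,\quad y(0)=0,\quad y(1)=1,\quad u\in L^2(0,1).
\end{array}
\end{equation}
The cost is at least $1$, and it approaches $1$ only if, in the limit, the state increases where $g$ vanishes. The choice $g=t-1/2$ produces an impulse, and $g=y-t^2$ produces a parabola. One may expect that polynomial problems with more states also produce smooth arcs and jumps, perhaps with some accumulation points.

Claeys, Henrion and Kru\v{z}\'{\i}k \cite{CHK} treat such problems in three steps:
\begin{itemize}
\item controls are relaxed as DiPerna-Majda measures \cite{DM};
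\item the problem is embedded in a linear program (LP) on occupation measures, in which a jump is a path traversed in a fictitious time;
\item the LP is approximated by moment relaxations, as in \cite{LHPT}.
\end{itemize}
They assume that the terms of highest growth in the control do not depend on the state. This assumption was later removed in \cite{HKW}. The last step requires polynomial data, possibly after adding variables. We ask what this requirement implies about the solutions: \emph{which functions can be components of the optimal trajectory of a polynomial problem with concentrations?}

For bounded controls, analytic data impose a real restriction. Switching times may accumulate, as in Fuller's example \cite{Fuller,ZB}. However, Sussmann \cite{Sussmann} proved that, for analytic systems affine in a bounded scalar input, every reachable point is reached by a control which is analytic on an open dense set of times. He also showed that any bounded measurable control can be time-optimal if the data are only $C^\infty$. See \cite{Agrachev} for a discussion, and \cite{BS} for generic systems, where the exceptional set is countable. The universal differential equations of Rubel \cite{Rubel} and of Bournez and Pouly \cite{BP} are consistent with this picture: their solutions approximate any continuous function, but do not in general equal it.

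\subsection*{Contribution}

We show that this restriction disappears in the presence of concentrations. One polynomial problem, a vector version of \eqref{eq:toy}, has any prescribed function of the unit ball of $BV$ as its only optimal output, for suitable boundary conditions. More generally, any nonempty closed set of such functions can be prescribed (Theorem~\ref{th:main}). The auxiliary states jump at a dense set of times. Each jump compares the output with a target stored in the boundary conditions.

We then show that a state constraint can replace the dependence of the leading terms on the state, in any coercive polynomial problem whose state records the consumed energy $\int|u|^p$ (Theorem~\ref{th:lift}). Hence universality already holds under the original assumptions of \cite{CHK} (Theorem~\ref{th:free}). Finally, at the level of the LP, every lower semicontinuous functional on the unit ball of $BV$ with values in $[0,1]\cup\{+\infty\}$, not identically infinite, has an exact polynomial lift (Corollary~\ref{cor:lift}).

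Several tools are borrowed. Fictitious time comes from graph completions \cite{BR}. Gluing arcs at points where a differential equation degenerates is Rubel's device \cite{Rubel}. Iterating a map with two alternately frozen registers is due to Branicky \cite{Branicky}. Storing a target in an initial condition is the principle of \cite{BP}, and taking monomials as new states goes back to Carleman \cite{Carleman}.

\subsection*{Organization of the paper}

Section~\ref{sec:prelim} recalls the LP and defines universality. Section~\ref{sec:system} builds a differential system in fictitious time, and Section~\ref{sec:main} turns it into a control problem. Section~\ref{sec:lift} removes the dependence on the state. Sections~\ref{sec:ext} and~\ref{sec:ex} contain extensions and examples.

\subsection*{Notations}

We write $T=[0,1]$, and $|\cdot|$ is the Euclidean norm. The unit ball of $BV$ is
\[
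\cB_m=\{x\in BV(T;\R^m):\ \|x_i\|_\infty+\operatorname{Var}x_i\le1,\ i=1,\dots,m\},
\]
with the topology of $L^1$, in which it is compact. For a measurable $x:T\to\R^m$, let $[x]$ denote the measure $dt\,\delta_{x(t)}$ on $T\times\R^m$. The middle-thirds Cantor set is $\cC$, and its \emph{gaps} are the components of $[0,1]\setminus\cC$. The Cantor function is $\kappa$, extended by $0$ on the left and by $1$ on the right.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weak linear program}

We consider problems of the form
\begin{equation}\label{eq:ocp}
\begin{array}{ll}
\inf & \displaystyle\int_T l(t,y,u)\,dt\\[2mm]
\text{s.t.} & \dot y=f(t,y,u),\quad y(0)=y_0,\quad y(1)=y_1,\\
& y(t)\in Y\subset\R^n,\quad u\in L^p(T;\R^k).
\end{array}
\end{equation}

\begin{assumption}
The exponent $p$ is even, and $l,f$ are polynomials of degree at most $p$ in $u$. The set $Y$ is defined by finitely many polynomial inequalities $g_j\ge0$, with $g_1=R^2-|y|^2$. For some $\delta>0$, we have $l\ge\delta|u|^p$ on $T\times Y\times\R^k$.
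\end{assumption}

Let $W=\{(w_0,w): w_0\ge0,\ w_0^p+\sum_iw_i^p=1\}$. Put $\hat l=w_0^p\,l(t,y,w/w_0)$ and $\hat f=w_0^p\,f(t,y,w/w_0)$, which are polynomials. The LP of \cite[Section 4.1]{CHK} is
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\inf & \displaystyle\int\hat l\,d\gamma\\[2mm]
\text{s.t.} & \displaystyle\int\bigl(w_0^p\,\partial_tv+\hat f\cdot\nabla_yv\bigr)d\gamma=v(1,y_1)-v(0,y_0)\quad\forall v\in\R[t,y],
\end{array}
\end{equation}
over finite nonnegative measures $\gamma$ on $T\times Y\times W$. By density, the constraint extends to $v\in C^1(\R^{1+n})$.

We fix a linear \emph{output} $x=Cy\in\R^m$. The \emph{output marginal} of $\gamma$ is the image of $w_0^p\gamma$ under $(t,y,w_0,w)\mapsto(t,Cy)$. For the occupation measure of a trajectory, it is $[x]$.

\begin{definition}\label{def:univ}
The data $(l,f,Y,C)$ are \emph{universal} if, for every nonempty closed set $\cK\subset\cB_m$, there are $y_0,y_1\in Y$ such that:
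\begin{enumerate}
\item[(i)] problems \eqref{eq:ocp} and \eqref{eq:lp} have the same finite value;
\item[(ii)] the outputs of every minimizing sequence of \eqref{eq:ocp} are relatively compact in $L^1$, and the cluster points of all these sequences form exactly the set $\cK$;
\item[(iii)] the output marginals of the solutions of \eqref{eq:lp} are exactly the measures $\int[x]\,\pi(dx)$, where $\pi$ is a probability measure on $\cK$.
\end{enumerate}
\end{definition}

If $\cK=\{x\}$, then (ii) says that the outputs of every minimizing sequence converge to $x$.

\subsection{Relaxed curves}

Until Section~\ref{sec:lift} we take $p=2$ and
\begin{equation}\label{eq:quad}
l=|u|^2+|M(t,y)u|^2,\qquad f=Q(uu^\top).
\end{equation}
Here $M$ is a polynomial matrix and $Q$ is a constant linear map from symmetric matrices to $\R^n$. We suppose that some linear form $\Lambda$ satisfies $\Lambda(Q(X))=\tr X$. Every admissible control then has
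\[
\int_T|u|^2dt=p^*:=\Lambda(y_1-y_0).
\]
Put $S=1+p^*$. A \emph{relaxed curve} is a Lipschitz curve $s\in[0,S]\mapsto(t,y)$ from $(0,y_0)$ to $(1,y_1)$, together with a measurable matrix function $X\succeq0$, such that
\[
t'=1-\tr X\ge0,\qquad y'=Q(X)\qquad\text{a.e.}
\]
It is \emph{tight} if $M(t,y)X=0$ a.e., and \emph{of rank one} if $X=ww^\top$ for a measurable $w$. An admissible control gives a relaxed curve, with $ds=(1+|u|^2)dt$ and $X=uu^\top/(1+|u|^2)$. Relaxed curves have bounded length. We take for $Y$ a ball containing them all, so that the state constraint is redundant.

All but countably many times correspond to a single $s$. A relaxed curve therefore defines a function of $t$ a.e., and an output $x(t)$. If curves converge uniformly, their outputs converge at each time which corresponds to a single $s$ on the limit curve. Hence they converge in $L^1$.

\begin{lemma}\label{lem:relax}
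Suppose that a tight curve of rank one exists. Then:
\begin{enumerate}
\item[(a)] problems \eqref{eq:ocp} and \eqref{eq:lp} have value $p^*$;
\item[(b)] the output $x$ of any tight curve of rank one is the limit of the outputs of a minimizing sequence, and $[x]$ is the output marginal of a solution of \eqref{eq:lp};
\item[(c)] every minimizing sequence has a subsequence whose outputs converge to the output of a tight curve;
\item[(d)] the output marginal of any solution of \eqref{eq:lp} is a mixture of measures $[x]$, where $x$ ranges over outputs of tight curves.
\end{enumerate}
\end{lemma}

\begin{proof}
With the test function $\Lambda$, the cost in \eqref{eq:lp} becomes $p^*+\int|Mw|^2d\gamma$. So both values are at least $p^*$. Given a tight curve of rank one, the image of $ds$ under $(t,y,\sqrt{t'},w)$ is feasible in \eqref{eq:lp}, with cost $p^*$ and output marginal $[x]$. Moreover, put
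\[
t_\varepsilon(s)=(1-\varepsilon)t(s)+\varepsilon s/S,\qquad u_\varepsilon(t_\varepsilon(s))=w(s)/\sqrt{t_\varepsilon'(s)}.
\]
The control $u_\varepsilon$ is admissible, and its cost $p^*+\int|M(t_\varepsilon,y)w|^2ds$ tends to $p^*$ as $\varepsilon\to0$. This proves (a) and (b).

The relaxed curves of a minimizing sequence have a uniformly convergent subsequence, along which $X$ converges weakly-star in $L^\infty$. The limit is a relaxed curve. The excess cost $\int\tr(MXM^\top)ds$ passes to the limit, where it is zero. Since $X\succeq0$, we get $MX=0$ a.e., which proves (c).

Let $\gamma$ solve \eqref{eq:lp}, so that $Mw=0$ $\gamma$-a.e. Let $\mu$ be its marginal in $(t,y)$, and let $X(t,y)$ be the conditional mean of $ww^\top$. Then $MX=0$ $\mu$-a.e. Put $s(t,y)=t+\Lambda(y-y_0)$. As $w_0^2+|w|^2=1$, test functions $\chi(s)$ show that the image of $\mu$ under $s$ is Lebesgue measure on $[0,S]$. Write $\mu=\int_0^S\mu_s\,ds$. Test functions $\chi(s)v(t,y)$ show that $\mu_s$ solves the continuity equation for the bounded Borel field $(1-\tr X,Q(X))$, from $\delta_{(0,y_0)}$ to $\delta_{(1,y_1)}$.

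By the superposition principle \cite[Lemma 8.1.2 and Theorem 8.2.1]{AGS}, such a solution is, for a.e.\ $s$, the law at time $s$ of a random integral curve of the field. By Fubini's theorem, this curve is almost surely tight. The conditional mean of $w_0^2$ is $1-\tr X=t'$, so the output marginal of $\gamma$ is the expectation of $[x]$.
\end{proof}

\section{A differential system in fictitious time}\label{sec:system}

\subsection{Coding closed sets}

Let $F(\zeta)=\zeta^3-3\zeta$, applied to vectors coordinate by coordinate. For $\lambda\in\R^D$ and $A=(A_0,\dots,A_D)$, put
\[
\psi(\lambda,A)=\sum_{i=1}^D(\lambda_i-A_i)^2+A_0^2-1.
\]

\begin{lemma}\label{lem:code}
For every compact $\Gamma\subset[0,1]^D$ there is $z\in[-2,2]^{D+1}$ such that
\[
\Gamma=\{\lambda\in[0,1]^D:\ \psi(\lambda,F^j(z))\ge0\text{ for all }j\ge0\}.
\]
\end{lemma}

\begin{proof}
We have $F(2\cos\phi)=2\cos3\phi$. Each of $I_-=[-2,-1]$, $I_0=[-1,1]$ and $I_+=[1,2]$ is mapped onto $[-2,2]$. Hence every sequence of symbols $-,0,+$ is an itinerary of some point. The points which follow $N$ given symbols form a set of diameter at most $2\pi3^{-N}$.

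For $i\ge1$, let $\zeta_i$ have the itinerary consisting of $0$, then $i$ symbols $-$, then only symbols $+$. Then $F(\zeta_i)\in I_-$ and $F^{i+1}(\zeta_i)=2$, which excludes $\zeta_i=\pm1$. Also $\zeta_i\to1$. So the numbers $\varepsilon_i=(1-\zeta_i^2)^{1/2}$ are positive and tend to zero.

If $\Gamma$ is the whole cube, take $z_0=2$. Otherwise, cover $[0,1]^D\setminus\Gamma$ by a sequence of open balls, with centers $\lambda^j\in[0,1]^D$ and radii $\varepsilon_{i_j}/2$, such that the concentric balls of radii $2\varepsilon_{i_j}$ miss $\Gamma$. Define the itineraries of the coordinates of $z$ by concatenating blocks. Block $j$ consists of the first $N_j$ symbols of itineraries of the coordinates of $(\zeta_{i_j},\lambda^j)$.

Let $A$ be the iterate of $z$ at the start of block $j$. If $N_j$ is large enough, the ball $\{\psi(\cdot,A)<0\}$ lies between the two balls around $\lambda^j$. At all other iterates we have $A_0\in I_-\cup I_+$, so that $\psi(\cdot,A)\ge0$ everywhere.
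\end{proof}

\subsection{Prescribing monotone curves}

Let $\nu=1+2m$. Let $\cM$ be the set of curves $\varphi:[0,1]\to[0,1]^\nu$ with nondecreasing components such that the components of $\varphi(r)$ sum to $\nu r$. These curves are uniformly Lipschitz, and $\cM$ is compact in the uniform norm.

In this subsection the independent variable is a fictitious time $\tau\in[-1,2]$, and a prime denotes $d/d\tau$.

\begin{proposition}\label{prop:system}
There are an integer $L$ and a matrix $M_0(e,\tau,q)$ of polynomials with integer coefficients, depending only on $m$, with the following property. For every nonempty compact $\cF\subset\cM$ there are vectors $q_0,q_1$ with entries in $[-2,2]$ such that the system
\begin{equation}\label{eq:system}
M_0(e(\tau),\tau,q(\tau))\binom{1}{q'(\tau)}=0\ \text{ a.e.},\qquad q(-1)=q_0,\quad q(2)=q_1
\end{equation}
satisfies:
\begin{enumerate}
\item[(a)] if $e:[-1,2]\to[0,1]^\nu$ is measurable and \eqref{eq:system} has an absolutely continuous solution $q$, then $e=\varphi\circ\kappa$ a.e.\ on $[0,1]$ for some $\varphi\in\cF$;
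\item[(b)] if $e=\varphi\circ\kappa$ with $\varphi\in\cF$, then \eqref{eq:system} has an $L$-Lipschitz solution.
\end{enumerate}
\end{proposition}

\begin{proof}
We first impose rules involving inequalities and case distinctions, and put them in polynomial form at the end.

\emph{Step 1: the rules.} Let $D=\nu+3$. The vector $q$ consists of scalars $h,H,c$, a vector $z\in\R^{D+1}$, and a block $\mathbf r$. Where $h\ne0$, we name the entries of $\mathbf r/h^2$ as follows:
\[
\mathbf r/h^2=(a,b,\xi,\eta,\hat e,A,B)\in\R^4\times\R^\nu\times\R^{D+1}\times\R^{D+1},
\]
and we put $\theta=(\tau-a)^2/h$. For a.e.\ $\tau$ we require
\begin{enumerate}
\item[(R0)] $z'=0$ and $H'=150\,h$; \ $c'=0$ if $0<\tau<1$.
\end{enumerate}
For a.e.\ $\tau$ with $h\ne0$ we require
\begin{enumerate}
\item[(R1)] $a'=b'=0$, \ $\hat e'=0$, \ $e=\hat e$, \ $h=(\tau-a)(b-\tau)$, \ $0\le a\le b\le1$, \ $0\le c\le1$;
\item[(R2)] $(\xi',\eta')=\dfrac{(b-a)\theta}{h}\,(-\eta,\xi)$ \ and \ $(\xi-1)^2+\eta^2\le\theta^2$;
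\item[(R3)] $A'=0$ if $\xi>-1/2$; \ $B'=0$ if $\xi<1/2$;
\item[(R4)] $A=z$ if $\theta<1$; \ $B=F(A)$ if $\eta>9/10$; \ $A=B$ if $\eta<-9/10$;
\item[(R5)] $\psi((a,b,c,\hat e),A)\ge0$ if $\xi>0$.
\end{enumerate}

\emph{Step 2: the boundary values.} Every nonempty compact metric space is a continuous image of $\cC$ \cite[Theorem 4.18]{Kechris}. Choose a continuous surjection $c\mapsto\varphi_c$ from $\cC$ to $\cF$, and put
\[
\Gamma=\bigl\{(a,b,c,\varphi_c(\kappa(a))):\ a,b,c\in\cC,\ a\le b,\ \kappa(a)=\kappa(b)\bigr\}.
\]
This set is compact. If one of its points has $a<b$, then $(a,b)$ is a gap of $\cC$. At both ends we prescribe the vector $z$ given by Lemma~\ref{lem:code}. We prescribe $H(2)=1$, and all other boundary values are zero.

\emph{Step 3: the rules imply the conclusion of (a).} Consider a component of the open set $\{h\ne0\}$. On it, $\mathbf r/h^2$ is locally absolutely continuous. By (R1), the quantities $a,b,\hat e$ are constant there. Since $h$ vanishes at both ends, the component is the interval $(a,b)\subset[0,1]$. On this interval $\theta=(\tau-a)/(b-\tau)$ increases from $0$ to $\infty$, and $\theta'=(b-a)\theta/h$. Rule (R2), whose inequality fixes the limit as $\theta\to0$, gives $(\xi,\eta)=(\cos\theta,\sin\theta)$.

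By (R3), for each $j\ge0$,
\begin{align*}
A&\text{ has a constant value $A_j$ for }|\theta-2\pi j|<2\pi/3,\\
B&\text{ has a constant value $B_j$ for }|\theta-2\pi j-\pi|<2\pi/3.
\end{align*}
Rule (R4), used near $\theta=0$, $2\pi j+\pi/2$ and $2\pi j+3\pi/2$, gives $A_0=z$, $B_j=F(A_j)$ and $A_{j+1}=B_j$. Here the subscript numbers the iterates, so $A_j=F^j(z)$. By (R5) and Lemma~\ref{lem:code}, we have $(a,b,c,\hat e)\in\Gamma$. Thus $(a,b)$ is a gap, $c\in\cC$, and $e=\varphi_c\circ\kappa$ a.e.\ on $(a,b)$. By (R0), the value $c$ is the same for all components.

Integrating $H'=150h$ gives
\[
1=25\sum_{\text{components}}(b-a)^3\le25\sum_{\text{gaps}}(b-a)^3=25\sum_{i\ge1}\frac{2^{i-1}}{27^i}=1.
\]
So every gap is a component. The gaps have full measure in $[0,1]$, and the conclusion follows.

\emph{Step 4: the rules can be satisfied.} Let $e=\varphi_{\bar c}\circ\kappa$ with $\bar c\in\cC$. Let $c$ go linearly from $0$ to $\bar c$ on $[-1,0]$, stay constant on $[0,1]$, and return linearly to $0$ on $[1,2]$. Put $h=0$ and $\mathbf r=0$ outside the gaps. On a gap $(a,b)$, take the functions described in Step~3, and interpolate $A$ and $B$ linearly in $\theta$ between consecutive constant values, with $B=F(z)$ initially. Define $H$ by integration. All rules and boundary conditions then hold.

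On a gap, the entries of $\mathbf r/h^2$ are bounded by $2$, and their derivatives are bounded by $2\theta'$. Also $|h|\le1$, $|h'|\le1$ and $h^2\theta'=(b-a)(\tau-a)^2\le1$. Hence $h$ and $\mathbf r$ are uniformly Lipschitz on the gaps and vanish at their ends. So $q$ is Lipschitz on $[-1,2]$, with a constant depending only on $m$.

\emph{Step 5: polynomial form.} After clearing denominators with even powers of $h$, the rules are finitely many implications
\[
\alpha_1>0,\ \dots,\ \alpha_j>0\quad\Longrightarrow\quad\omega=0,
\]
possibly without premises. The $\alpha_i$ are polynomials in $(\tau,q)$, and $\omega$ is a polynomial in $(e,\tau,q,q')$ which is affine in $q'$. Indeed, $h\ne0$ means $h^2>0$, and an inequality $\beta\ge0$ means that $-\beta>0$ implies $1=0$. Multiply every $\alpha_i$ by $(\tau+1)(2-\tau)$, so that it vanishes at both ends.

For each $\alpha_i$, append to $q$ two entries $\sigma_i,\tilde\sigma_i$ with zero boundary values. Replace the implication by
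\[
\alpha_i^3=\sigma_i^2-\tilde\sigma_i^2\quad(i=1,\dots,j),\qquad\sigma_1\cdots\sigma_j\,\omega=0.
\]
These equations have the form \eqref{eq:system}. They imply the rules, because $\alpha_i>0$ forces $\sigma_i\ne0$. Conversely, the solution of Step~4 extends by
\[
\sigma_i=\max(\alpha_i,0)^{3/2},\qquad\tilde\sigma_i=\max(-\alpha_i,0)^{3/2}.
\]
These functions are uniformly Lipschitz, since the $\alpha_i$ do not involve $e$.
\end{proof}

\section{A universal problem}\label{sec:main}

We now make $\tau$ a state, and let the true time $t$ be the first component of $e$. Each gap of $\cC$ is then crossed at a single instant.

\begin{theorem}\label{th:main}
For every $m$ there are universal data of the form \eqref{eq:quad}, with integer coefficients and a redundant state constraint.
\end{theorem}

\begin{proof}
The state is $y=(x^+,x^-,\tau,q,E)$, with $x^\pm\in\R^m$, and the output is $x=x^+-x^-$. The control is $u=(u_0,u_q,u_E,u^+,u^-)$. With $e=(t,x^+,x^-)$, the problem is
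\begin{equation}\label{eq:univ}
\begin{array}{ll}
\inf & \displaystyle\int_T\Bigl(|u|^2+\Bigl|M_0(e,\tau,q)\binom{u_0}{u_q}\Bigr|^2\Bigr)dt\\[3mm]
\text{s.t.} & \dot x_i^\pm=(u_i^\pm)^2,\quad\dot\tau=u_0^2,\quad\dot q=u_0u_q,\quad\dot E=|u_q|^2+u_E^2,\\[1mm]
& y(0)=(0,0,-1,q_0,0),\quad y(1)=(\mathbf 1,\mathbf 1,2,q_1,3L^2).
\end{array}
\end{equation}
It has the form \eqref{eq:quad}, with $\Lambda=\tau+E+\sum_i(x_i^++x_i^-)$ and $p^*=3+3L^2+2m$. Since $q_0$ is bounded, the ball $Y$ can be fixed once and for all.

A curve $\varphi\in\cM$, with components $(t,x^+,x^-)$, defines an output $x_\varphi=x^+-x^-$ as a function of $t$. As for relaxed curves, $\varphi\mapsto x_\varphi$ is continuous into $L^1$. Every element of $\cB_m$ is such an output: take its Jordan decomposition and complete the graph by segments, including at $t=0$ and $t=1$. Given $\cK$, the set $\cF=\{\varphi\in\cM:x_\varphi\in\cK\}$ is therefore compact, and its outputs form exactly $\cK$. Choose $q_0,q_1$ by Proposition~\ref{prop:system}.

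\emph{Every tight curve has its output in $\cK$.} Primes now denote $d/ds$. From $X\succeq0$ and $\tr X\le1$ we get $|q'|^2\le\tau'$. For disjoint intervals of $s$, the Cauchy-Schwarz inequality gives
\[
\sum|\Delta q|\le\Bigl(S\sum|\Delta\tau|\Bigr)^{1/2}.
\]
So $q$ is an absolutely continuous function of $\tau$. Also $e$ is a function of $\tau$ outside a countable set. The column of $MX=0$ corresponding to $u_0$ reads
\[
M_0(e,\tau,q)\binom{\tau'}{q'}=0.
\]
The Lipschitz map $s\mapsto\tau$ sends null sets and $\{\tau'=0\}$ to null sets. Dividing by $\tau'$, we obtain \eqref{eq:system}.

Hence $e=\varphi\circ\kappa$ for a.e.\ $\tau\in[0,1]$, for some $\varphi\in\cF$. In particular, the curve $s\mapsto e(s)$ passes through $\varphi(r)$ for every dyadic $r\in(0,1)$. Its components are nondecreasing from $0$ to $1$, so it is a reparametrization of an element of $\cM$. That element agrees with $\varphi$ at the dyadic points, hence everywhere. The output is thus $x_\varphi\in\cK$.

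\emph{Every element of $\cK$ is the output of a tight curve of rank one.} Let $\varphi\in\cF$. Put $e=\varphi\circ\kappa$ and $E=L^2(\tau+1)$, and take $q$ from Proposition~\ref{prop:system}(b). The quantity $s=t+\Lambda(y-y_0)$ is continuous and strictly increasing in $\tau$, and $(t,y)$ is a Lipschitz function of $s\in[0,S]$. Define $w$, in the order of the controls, by
\[
w=\Bigl(\sqrt{\tau'},\ \sqrt{\tau'}\,\frac{dq}{d\tau},\ \sqrt{\tau'\bigl(L^2-|dq/d\tau|^2\bigr)},\ \sqrt{(x^+)'},\ \sqrt{(x^-)'}\Bigr).
\]
Square roots are taken componentwise, and the first three blocks are zero where $\tau'=0$. Then $X=ww^\top$ defines a relaxed curve, which is tight by \eqref{eq:system}.

Lemma~\ref{lem:relax} now gives (i) and (ii) of Definition~\ref{def:univ}. It also shows that every optimal output marginal is a mixture over $\cK$, and that every $[x]$ with $x\in\cK$ occurs. The solutions of \eqref{eq:lp} have mass $S$ and form a convex weakly-star compact set. So all mixtures occur, which proves (iii).
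\end{proof}

\begin{remark}\label{rem:jumps}
On every tight curve, $\tau$ jumps across each gap $(a,b)$ at the time given by the first component of $\varphi(\kappa(a))$. These times are dense in $T$, even if the output is smooth. The infimum in \eqref{eq:univ} is therefore not attained in $L^2$.
\end{remark}

\section{State-independent concentrations}\label{sec:lift}

Problem \eqref{eq:univ} does not satisfy Assumption~1 of \cite{CHK}, because the leading term of its Lagrangian depends on the state. To remove this dependence, we let the control supply a copy $\hat y$ of the state. An algebraic constraint on the monomials of degree at most three then forces the copy to be correct.

\begin{theorem}\label{th:lift}
Let \eqref{eq:ocp} satisfy Assumption~A, and suppose that $\Lambda(f(t,y,u))=|u|^p$ for some linear form $\Lambda$. Let $\Phi(y)$ be the vector of all monomials of degrees $1,2,3$. Then there is a problem satisfying Assumption~A, with state set $\Phi(Y)\times\{0\}$, such that:
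\begin{enumerate}
\item[(a)] its terms of highest degree in the control do not depend on the state;
\item[(b)] for corresponding boundary conditions, its admissible controls and the feasible measures of its LP map onto those of the original problem. The map preserves the trajectory $y$, respectively the output marginal, and changes the cost by a fixed constant.
\end{enumerate}
If $l$ and $f$ are homogeneous of degree $p$ in $u$, the new Lagrangian and dynamics are homogeneous in the control and do not depend on the state at all.
\end{theorem}

\begin{proof}
Write $l=l^\infty+l^0$ and $f=f^\infty+f^0$, where $l^\infty,f^\infty$ are the parts of degree $p$ in $u$. On $T\times Y\times\R^k$ we have, for some constant $K_0$,
\[
l^\infty\ge\delta|u|^p,\qquad\Lambda(f^\infty)=|u|^p,\qquad|f^\infty|\le K_0|u|^p.
\]
Choose positive even integers $d_j\ge\deg g_j$, with $d_1=2$, and a large common multiple $N$ of them. The new control is $U=(\rho,\bar y,\bar u,(r_j)_j)$, and the new exponent is $Np$. Put $\hat y=\bar y/\rho$, $u=\rho^{N-1}\bar u$, and
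\[
P(U)=(|\bar u|^2-\rho^2)^{Np/2}+\sum_j\bigl(\rho^{d_j}g_j(\hat y)-r_j^{d_j}\bigr)^{Np/d_j}.
\]
The outer exponents are even, so $P$ is a nonnegative homogeneous polynomial of degree $Np$. If $P(U)=0$ and $\rho=0$, then $U=0$, thanks to $g_1$. So $P(U)=0$ and $U\ne0$ imply $\rho\ne0$, $u\ne0$ and $\hat y\in Y$.

The new state is $(Z,Z_0)\in\Phi(Y)\times\{0\}$, and $y$ denotes the entries of $Z$ indexed by monomials of degree one. The new dynamics and Lagrangian are
\begin{gather*}
\dot Z=D\Phi(\hat y)f^\infty(t,\hat y,u)+D\Phi(y)f^0(t,y,u),\qquad\dot Z_0=P(U),\\
l^\infty(t,\hat y,u)+K_1P(U)+l^0(t,y,u)+K_2.
\end{gather*}
For $N$ large, the terms containing $\hat y$ are polynomials, homogeneous of degree $Np$ in $U$. The terms containing $y$ have lower degree. On the unit sphere of $U$, the term $l^\infty(t,\hat y,u)$ is positive where $P$ vanishes. By compactness, $l^\infty+K_1P$ is positive on this sphere for $K_1$ large. A suitable $K_2$ then gives the coercivity in Assumption~A, and $K_2=0$ works if $l^0=0$. The new state set is compact and basic semialgebraic, and a redundant ball constraint can be added. This proves (a) and the last assertion.

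For (b), consider the following cubic polynomial in $\hat y$:
\[
G_y(\hat y)=\Lambda(\hat y-y)\,|\hat y-y|^2+K_0^2\,\Lambda(\hat y-y)^3=n_0(y)+n(y)\cdot\Phi(\hat y).
\]
The second equality defines the polynomials $n_0$ and $n$. Put $V(Z)=n_0(y)+n(y)\cdot Z$. Since $G_y(\hat y)$ vanishes to third order on the diagonal, we have $V=0$ and $\nabla V=n(y)$ on $\Phi(Y)$. For the same reason $n(y)^\top D\Phi(y)=0$.

Let $Z\in\Phi(Y)$, $P(U)=0$ and $U\ne0$, and write $\Delta=\hat y-y$. Then
\begin{align}
\nabla V\cdot\dot Z&=\nabla G_y(\hat y)\cdot f^\infty(t,\hat y,u)\nonumber\\
&\ge|u|^p\bigl(|\Delta|^2-2K_0|\Lambda(\Delta)||\Delta|+3K_0^2\Lambda(\Delta)^2\bigr)\ge\tfrac12|u|^p|\hat y-y|^2.\label{eq:cubic}
\end{align}
Along an admissible trajectory, $Z_0$ and $V$ vanish identically. So $P(U)=0$ a.e., and \eqref{eq:cubic} gives $\hat y=y$ a.e.\ where $U\ne0$. Hence $(y,u)$ is admissible for the original problem, and the costs differ by $K_2$. Conversely, an admissible pair $(y,u)$ lifts by
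\begin{equation}\label{eq:liftcontrol}
\rho=|u|^{1/N},\qquad\bar y=\rho y,\qquad\bar u=\rho\,u/|u|,\qquad r_j=\rho\,g_j(y)^{1/d_j},
\end{equation}
with $U=0$ where $u=0$. This control belongs to $L^{Np}$.

For the LP, use homogeneous coordinates $(w_0,U)$. The test function $Z_0$ gives $P(U)=0$ a.e. The test function $V$ and \eqref{eq:cubic} then give $\hat y=y$ a.e.\ where $U\ne0$. On this set, the map $(w_0,U)\mapsto(w_0^N,u)$ is bounded and bounded away from zero. It turns the homogenized data into the original ones, apart from the term $K_2w_0^{Np}$, whose integral is $K_2$. We push the measure forward and project radially onto $W$, multiplying the measure by the $p$-th power of the radial factor. This gives a feasible measure of the original LP with the same output marginal. Formula \eqref{eq:liftcontrol}, applied in homogeneous coordinates, gives a right inverse. The lifted measure is feasible because a test function $v(t,Z,Z_0)$ pulls back to $v(t,\Phi(y),0)$.
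\end{proof}

\begin{theorem}\label{th:free}
For every $m$ there are universal data of the form
\[
\inf\int_Tl(t,u)\,dt\quad\text{s.t.}\quad\dot y=f(u),\quad y(t)\in Y,\quad y(0)=y_0,\quad y(1)=y_1.
\]
Here $l$ and $f$ are polynomials, homogeneous in $u$ of the same even degree $p$, with $l\ge\delta|u|^p$ for some $\delta>0$. The set $Y$ is the image of a closed ball under a polynomial embedding. These data satisfy Assumptions~1 and~2 of \cite{CHK}.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:lift} to \eqref{eq:univ}. Part (b) transfers the three properties of Definition~\ref{def:univ}. In Assumption~1 of \cite{CHK}, the state-dependent terms are zero, and the conditions on the remaining terms follow from homogeneity and coercivity. Assumption~2 of \cite{CHK} is contained in Assumption~A.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Semidefinite relaxations}

The moment relaxations recover the prescribed function, however irregular it is.

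\begin{corollary}\label{cor:sdp}
Take $\cK=\{x\}$ in Theorem~\ref{th:main} or~\ref{th:free}. Let $\ell_d$ be an optimal linear functional for the moment relaxation of order $d$ of \cite[Section 4.3]{CHK}. Then, for every polynomial $g$,
\[
\lim_{d\to\infty}\ell_d\bigl(w_0^p\,g(t,Cy)\bigr)=\int_Tg(t,x(t))\,dt.
\]
For problem \eqref{eq:univ}, the first relaxation already has the exact value $p^*$.
\end{corollary}

\begin{proof}
We use Putinar's theorem \cite{Putinar}. Under a ball constraint, a polynomial which is positive on the support set belongs to the quadratic module of the constraints, and a functional which is nonnegative on this module is given by a measure on that set.

For some $\varepsilon>0$, the polynomial $\hat l+w_0^p-\varepsilon$ is positive on the support set. Hence $\varepsilon\ell_d(1)\le p^*+1$ for large $d$. The ball constraint then bounds each moment uniformly in $d$. Every pointwise cluster point of $(\ell_d)$ is given by a feasible measure of cost at most $p^*$. By (iii), its output marginal is $[x]$.

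For \eqref{eq:univ}, every relaxation satisfies $\ell_d(\hat l)=p^*+\ell_d(|Mw|^2)\ge p^*$.
\end{proof}

Thus finite convergence of the values does not imply any smoothness of the optimal trajectories.

\subsection{Exact polynomial lifts}

In \cite{CHK}, rational terms and absolute values are made polynomial by adding variables. At the level of the LP, this is possible for far more general costs, which need not even be integrals.

\begin{corollary}\label{cor:lift}
For every $m$ there are data satisfying Assumption~A and a constant $K$ with the following property. Let $J:\cB_m\to[0,1]\cup\{+\infty\}$ be lower semicontinuous and not identically infinite. For suitable boundary conditions, the least cost of a feasible measure with output marginal $[x]$ is $K+J(x)$ for every $x\in\cB_m$. The value of the LP is $K+\min J$.
\end{corollary}

\begin{proof}
Use problem \eqref{eq:univ} with $m+1$ outputs and with the closed set
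\[
\cK=\{(x,r):\ x\in\cB_m,\ r\text{ a constant function},\ J(x)\le r\le1\}.
\]
Add a state with derivative $|Mu|^2$, constrained to be zero. The feasible measures of the new LP are then the optimal measures of the old one. Replace the Lagrangian by $|u|^2+x_{m+1}+K_3$, where $K_3\ge\max_Y|x_{m+1}|$, and keep the first $m$ outputs.

Put $K=p^*+K_3$. By (iii), the possible pairs of output marginal and cost are $\bigl(\int[x]\,d\pi,\ K+\int r\,d\pi\bigr)$, with $\pi$ a probability measure on $\cK$. The marginal equals $[x]$ exactly when $\pi$ is concentrated on pairs whose first entry is $x$. Both claims follow.
\end{proof}

This corollary concerns the LP only. By Remark~\ref{rem:jumps}, the lifted problem has no admissible control in $L^2$.

\section{Examples}\label{sec:ex}

All the examples use the same data, those of Theorem~\ref{th:main} or~\ref{th:free} with $m=1$. Only the boundary conditions change. These contain real numbers which encode the target, and we make no claim of stability under their perturbation, nor of uniqueness of the auxiliary states.

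\subsection{No smooth arc}

Let $G\subset T$ be a measurable set such that $G$ and its complement have positive measure in every interval. Let $x(t)$ be half the Lebesgue measure of $G\cap[0,t]$, and take $\cK=\{x\}$. The outputs of every minimizing sequence converge to this Lipschitz function, which is of class $C^1$ on no interval. So the conclusion of \cite{Sussmann} fails for the relaxed solutions of these problems, whichever solution is selected.

\subsection{Arbitrary impulses}

Let $\lambda$ be any probability measure on $(0,1)$, and take $\cK=\{x\}$ with $x(t)=\lambda((0,t])/2$. If $\lambda$ charges every rational number, the optimal output jumps at every rational time of $(0,1)$. If $\lambda$ is the derivative of Minkowski's question mark function, the optimal output is continuous and strictly increasing, with zero derivative a.e. The absolutely continuous, singular continuous and discrete parts of $\lambda$ can all be prescribed.

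\subsection{A non-polynomial differential equation}

Let $g:T\times\R\to[-1/2,1/2]$ be merely continuous. The solutions of $\dot x=g(t,x)$, $x(0)=0$ form a nonempty closed subset of $\cB_1$, by the theorems of Peano and Arzel\`a-Ascoli. This whole set is the set of optimal outputs for one choice of boundary conditions, even if $g$ is nowhere differentiable.

\end{document}
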